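\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\FDP}{FDP}
\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\wBH}{wBH}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}

\title{Exact FDR Control for Positively Correlated One-Sided $t$-Tests up to a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonnegative correlations justify the Benjamini--Hochberg (BH) procedure for one-sided Gaussian tests with known variances. In practice each statistic is divided by its own estimated standard error, and the classical theorem does not apply. We determine how much positive dependence survives this operation. Student statistics with $\nu$ degrees of freedom, clipped at $\pm t$, are positively regression dependent for every dimension and every entrywise nonnegative covariance matrix if and only if $2tf_\nu(t)\le\nu\bar F_\nu(t)$, where $f_\nu$ and $\bar F_\nu$ are the Student density and tail. Consequently, unmodified BH at level $q\le1/2$ on $m$ ordinary one-sided $t$-tests controls the false discovery rate (FDR) under every such covariance as soon as $\nu\ge2\log_2(m/q)$. There is no error term and no correlation margin. At $q=0.05$, forty degrees of freedom suffice for 350,000 tests. We prove that order $\log m$ degrees of freedom are also necessary, and for weighted BH we determine the smallest admissible cutoff within a factor of six. The results yield a sign-certified weighted procedure with finite-sample FDR control for every unknown covariance matrix, even when the same subjects are used for certification, variance estimation, and testing.
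\end{abstract}

\section{Introduction}

Many multiple testing analyses fit one linear model to each of $m$ correlated outcomes and apply the procedure of \citet{bh} to the resulting $t$-tests. For one-sided tests, the customary justification is that the outcomes are Gaussian and nonnegatively correlated. Voxelwise inference in neuroimaging is a prominent example \citep{gln}. The underlying theorem states that BH controls the FDR under positive regression dependence on the subset of true nulls, abbreviated PRDS \citep{by,sarkar02}. Its conclusion extends to weighted hypotheses \citep{grw,br}.

That theorem covers nonnegatively correlated $z$-statistics. \citet{by} and \citet{sarkar02,sarkar08} also study Student statistics with one common denominator, and \citet{fl} calibrate tests whose covariance is known up to a scalar. Different outcomes, however, have different unknown variances. Their denominators come from the dependent diagonal entries of a Wishart matrix, as in the bivariate distribution of \citet{siddiqui}. A $t$-statistic is not a monotone function of the observations, so it does not inherit their positive dependence in any direct way.

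Recent work shows that such gaps can conceal real failures. \citet{dobriban} and \citet{lei} construct Gaussian models in which BH exceeds its level. For separately studentized tests, \citet{wei} proves that the worst-case FDR tends to zero with the nominal level, and gives a two-sided example with one degree of freedom that violates the Simes inequality. \citet{gs} obtain finite-sample control for modified two-sided procedures when the Wishart matrix has at least $m$ degrees of freedom. To our knowledge, no earlier result gives exact control for ordinary BH on separately studentized tests over the whole class of nonnegative correlations.

Our starting point is \citet{oh}, who uses reference observations to certify correlation signs before running weighted BH. That paper shows that residuals of the testing subjects can serve as the reference sample when marginal variances are known. It leaves calibration after variance estimation open. The underlying question is whether the certified sign condition is still sufficient once those residuals enter the denominators, and how many of them this requires.

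We answer the question with an exact threshold. Let $t^*_\nu$ solve $2tf_\nu(t)=\nu\bar F_\nu(t)$. This value lies just below $\sqrt\nu$, and its tail probability satisfies
\[
p^*_\nu=\bar F_\nu(t^*_\nu)<\sqrt{\frac{e}{\pi\nu}}\;2^{-\nu/2}.
\]
Nonnegative correlations imply PRDS for the statistics clipped at $\pm t$ precisely when $t\le t^*_\nu$ (Theorem~\ref{thm:prds}). Hence BH retains its usual guarantee whenever its smallest cutoff $q/m$ is at least $p^*_\nu$. So do the procedures of \citet{simes}, \citet{hochberg}, and \citet{hommel}. In any dimension, it is enough to raise the $p$-values below $p^*_\nu$ to that value. Theorem~\ref{thm:certified} gives the resulting certified procedure for unknown variances.

We also prove lower bounds for FDR control itself. The weighted FDR inequality can fail whenever the smallest cutoff is at most $p^*_\nu/6$ (Proposition~\ref{prop:weighted}). At each fixed level, the smallest dimension in which unweighted BH can exceed that level grows exponentially in $\nu$, and no faster (Theorem~\ref{thm:dimension}).

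The proof orders sample vectors by the circular cone that forms the rejection region of the $t$-test. Conditioning on a larger null statistic rotates its sample vector toward the axis of this cone. The polar representation behind this step was used for a common denominator by \citet{sarkar02,sarkar08}. In the cone order, the rotation increases every clipped statistic, whatever happens to the individual denominators. The remaining step compares the boundary of the cone with its interior. It reduces to one explicit integral, which produces $t^*_\nu$.

\section{Setup}

Let $\mathcal H$ contain the information used to choose the hypotheses and their weights $W_i\ge0$, where $\sum_{i=1}^mW_i=m$. All statements are conditional on $\mathcal H$, so the weights are treated as fixed. Write $I_0$ for the set of true nulls, $\FDP(R)=|R\cap I_0|/(|R|\vee1)$, and $\FDR(R)=\E\FDP(R)$.

\subsection{Gaussian model with unknown variances}

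\begin{assumption}[Studentized Gaussian model]\label{ass:model}
For some $\nu\ge1$, the vectors $Z\sim N_m(\mu,\Sigma)$ and $Y^{(1)},\ldots,Y^{(\nu)}\sim N_m(0,\Sigma)$ are independent. The matrix $\Sigma$ is unknown, has positive diagonal, and may be singular. With $Y_j=(Y_j^{(1)},\ldots,Y_j^{(\nu)})$, the hypothesis $H_j:\mu_j\le0$ is tested by
\[
T_j=\frac{\sqrt\nu\,Z_j}{|Y_j|},\qquad P_j=\bar F_\nu(T_j).
\]
\end{assumption}

This is the canonical form of the multivariate linear model. Suppose $N$ independent Gaussian subjects have a common covariance and each outcome is regressed on the same design of rank $p$. An orthogonal transformation of the subject index turns a normalized contrast estimate into $Z$ and the residuals into the $Y^{(\ell)}$, with $\nu=N-p$. Thus the assumption covers one-sample, pooled two-sample, and covariate-adjusted $t$-tests. It is in force throughout.

Put $n=\nu+1$ and $X_j=(Z_j,Y_j)\in\mathbb R^n$. We write $v=(v_0,v_\perp)\in\mathbb R\times\mathbb R^\nu$ and $e_0=(1,0)$. For $\tau>0$, the test with critical value $\sqrt\nu\tau$ rejects on the convex cone
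\[
\cC_\tau=\{v:v_0\ge\tau|v_\perp|\}.
\]
A vector $x\sim N(0,I_n)$ has the representation
\begin{equation}\label{eq:polar}
x=\frac{r\,(\rho,\omega)}{\sqrt{1+\rho^2}},
\end{equation}
where $r\sim\chi_n$, $\omega$ is uniform on the unit sphere of $\mathbb R^\nu$, and $r,\rho,\omega$ are independent. The Student statistic of $x$ is $\sqrt\nu\rho$. The density of $\rho$ is $\kappa_\nu(1+\rho^2)^{-n/2}$, where $\kappa_\nu=\Gamma(n/2)/\{\sqrt\pi\,\Gamma(\nu/2)\}\le\sqrt{\nu/(2\pi)}$. Comparison of even moments with those of a normal variable gives
\begin{equation}\label{eq:sphere}
\E e^{u\omega_1}\le e^{u^2/(2\nu)},\qquad u\in\mathbb R.
\end{equation}

\subsection{The critical level}

\begin{lemma}[Critical level]\label{lem:critical}
The function $\eta_\nu(t)=tf_\nu(t)/\bar F_\nu(t)$ increases strictly from $0$ to $\nu$ on $(0,\infty)$. Let $t^*_\nu$ solve $\eta_\nu(t)=\nu/2$, and let $p^*_\nu=\bar F_\nu(t^*_\nu)$. Then
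\[
\frac{\nu}{\sqrt{\nu+2}}\le t^*_\nu<\sqrt\nu,\qquad
p^*_\nu<\sqrt{\frac e{\pi\nu}}\,2^{-\nu/2},\qquad
p^*_\nu<2\bar F_\nu(\sqrt\nu).
\]
\end{lemma}

\begin{proof}
Set $s=(1+t^2/\nu)^{-1/2}$, and let $V$ have density $\nu v^{\nu-1}$ on $(0,1)$. Substituting $(1+\rho^2)^{-1/2}=sv$ in the tail integral gives
\begin{equation}\label{eq:tail}
\bar F_\nu(t)=\frac{\kappa_\nu s^\nu}{\nu}\,\E(1-s^2V^2)^{-1/2},
\qquad tf_\nu(t)=\kappa_\nu s^\nu\sqrt{1-s^2}.
\end{equation}
Therefore $\nu/\eta_\nu(t)=\E\{(1-s^2)(1-s^2V^2)\}^{-1/2}$. This increases strictly from $1$ to $\infty$ with $s$, and it is below $2$ at $s^2=1/2$. Since $\E V^2=\nu/(\nu+2)$, Jensen's inequality and the arithmetic--geometric mean inequality bound it below by $\{1-s^2(\nu+1)/(\nu+2)\}^{-1}$. The value $s_*$ corresponding to $t^*_\nu$ thus satisfies $1/2<s_*^2\le(\nu+2)/(2\nu+2)$, which is the first claim. The second follows from
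\[
p^*_\nu=\frac{2\kappa_\nu}{\nu}s_*^\nu\sqrt{1-s_*^2}
<\frac{\sqrt2\,\kappa_\nu}{\nu}\,2^{-\nu/2}\Bigl(1+\frac1{\nu+1}\Bigr)^{\nu/2}.
\]
Finally, Jensen's inequality in \eqref{eq:tail} gives $\bar F_\nu(\sqrt\nu)\ge\sqrt2\,\kappa_\nu\nu^{-1}2^{-\nu/2}\{1+2/(\nu+2)\}^{-1/2}$. Hence the square of $p^*_\nu/\bar F_\nu(\sqrt\nu)$ is at most $\exp\{\nu/(\nu+1)+2/(\nu+2)\}\le e^{7/6}<4$.
\end{proof}

\section{Certified weighted testing with estimated variances}\label{sec:method}

\subsection{Weighted and fallback branches}

At level $\alpha$, the $k$th cutoff of hypothesis $i$ is $\alpha W_ik/m$. For $p\in[0,1]^m$, let $K$ be the largest $k\in\{0,\ldots,m\}$ such that at least $k$ coordinates are at or below their $k$th cutoffs. The set $\wBH(W,\alpha;p)=\{i:p_i\le\alpha W_iK/m\}$ has exactly $K$ elements, and $K$ is nonincreasing in $p$. Ordinary BH has $W_i\equiv1$.

Define the clipped $p$-values
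\begin{equation}\label{eq:clipped}
\bar P_i=\begin{cases}\max(P_i,p^*_\nu),&P_i<1-p^*_\nu,\\ 1,&P_i\ge1-p^*_\nu.\end{cases}
\end{equation}
They satisfy $\bar P_i\ge P_i$. Clipping almost surely leaves the rejection set unchanged if no cutoff lies in $(0,p^*_\nu)\cup(1-p^*_\nu,1)$.

Fix a target level $q\in(0,1)$ and an error budget $\beta\in(0,q)$, and put $c_m=\sum_{k=1}^m1/k$. The two branches are
\[
R^w=\wBH(W,q_1;\bar P),\qquad R^0=\wBH\bigl(W,(q-\beta)/c_m;\bar P\bigr),
\]
with $q_1$ specified below. This routing scheme is adapted from \citet{oh}.

\subsection{Scale-free sign certificate}

Let $J$ be a prespecified set of $d\ge1$ pairs, and suppose $\Sigma_{ij}\ge0$ for every pair outside $J$. Taking all pairs imposes no restriction. Certification uses $N_C\ge2$ independent centered Gaussian vectors with the same correlation matrix as $Z$. We allow two designs.
\begin{itemize}
\item \emph{Separate cohort.} The vectors are independent of $(Z,Y^{(1)},\ldots,Y^{(\nu)})$, and $q_1=q$.
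\item \emph{Reuse.} The vectors are $Y^{(1)},\ldots,Y^{(\nu)}$ themselves, and $q_1=q-(q-\beta)/c_m$.
\end{itemize}
Let $\hat\varrho_{ij}$ be the cosine of the angle between columns $i$ and $j$ of the certification sample. The intersection--union certificate \citep{bergerhsu} and the final rejection set are
\[
C=\one\Bigl\{\min_{(i,j)\in J}\hat\varrho_{ij}\ge\sqrt{2\log(1/\beta)/N_C}\Bigr\},
\qquad
R=\begin{cases}R^w,&C=1,\\R^0,&C=0.\end{cases}
\]

\section{Theory}

\subsection{Positive dependence after studentization}

For laws on $\mathbb R^n$, write $Q\preceq_\tau Q'$ if there is a coupling of $x\sim Q$ and $x'\sim Q'$ with $x'-x\in\cC_\tau$ almost surely.

\begin{lemma}[Boundary and interior of the cone]\label{lem:cone}
Let $x$ be as in \eqref{eq:polar}, and let $t=\sqrt\nu\tau>0$ and $u(x)=x_0+\tau|x_\perp|$.
\begin{enumerate}
\item[(a)] If $t\le t^*_\nu$, then $\mathcal L(x\mid\rho=\tau)\preceq_\tau\mathcal L(x\mid\rho\ge\tau)$.
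\item[(b)] If $t>t^*_\nu$, then $\Pr\{u(x)>c\mid\rho=\tau\}>\Pr\{u(x)>c\mid\rho\ge\tau\}$ for some $c>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide $u(x)$ by $2\tau/\sqrt{1+\tau^2}$. Given $\rho=\tau$, the result is $r$. Given $\rho\ge\tau$, it is $r\Xi$, where
\[
\Xi=\frac{\rho+\tau}{2\tau}\sqrt{\frac{1+\tau^2}{1+\rho^2}}
\]
is independent of $r$. Expectations in this proof are conditional on $\rho\ge\tau$. The ratio of the density of $r\Xi$ to that of $r$ is
\[
\ell(v)=\E\bigl[\Xi^{-n}\exp\{v^2(1-\Xi^{-2})/2\}\bigr].
\]
This is a continuous convex function of $v^2$. At zero, the factor $(1+\rho^2)^{n/2}$ in $\Xi^{-n}$ cancels the density of $\rho$, so
\begin{equation}\label{eq:key}
\ell(0)=\frac{\kappa_\nu(2\tau)^n}{(1+\tau^2)^{n/2}\bar F_\nu(t)}\int_\tau^\infty\frac{d\rho}{(\rho+\tau)^n}
=\frac{2\tau\kappa_\nu(1+\tau^2)^{-n/2}}{\nu\bar F_\nu(t)}
=\frac{2\eta_\nu(t)}{\nu}.
\end{equation}

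If $t>t^*_\nu$, then $\ell>1$ near zero. Thus $\Pr(r\Xi\le v)>\Pr(r\le v)$ for small $v>0$, which proves (b).

If $t\le t^*_\nu$, then $\ell(0)\le1$, and convexity makes $\{v\ge0:\ell(v)\le1\}$ an interval containing zero. Both densities integrate to one, so $r\Xi$ stochastically dominates $r$. We can therefore couple a boundary point $x=(\tau s,s\omega)$ and a point $x'=(z',s'\omega)$ of the cone, with the required laws and a common independent direction $\omega$, so that $z'+\tau s'\ge2\tau s$. This inequality says that $z'-\tau s\ge\tau(s-s')$. Membership of $x'$ in the cone gives $z'-\tau s\ge\tau(s'-s)$. Together they give $x'-x\in\cC_\tau$.
\end{proof}

Let $[y]_t=\min\{t,\max(-t,y)\}$, applied coordinatewise to vectors. Let $T_i^\circ=\sqrt\nu(Z_i-\mu_i)/|Y_i|$, which equals $T_i$ when $\mu_i=0$.

\begin{theorem}[Sharp range of positive regression dependence]\label{thm:prds}
Fix $\nu\ge1$ and $t>0$.
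\begin{enumerate}
\item[(a)] Suppose $t\le t^*_\nu$ and $\Sigma_{ij}\ge0$ for a given $i$ and all $j$. For every $\mu$ and every bounded, measurable, coordinatewise nondecreasing $\psi$, the map
\[
y\longmapsto\E\bigl\{\psi([T]_t)\mid[T_i^\circ]_t=y\bigr\}
\]
has a nondecreasing version on $[-t,t]$. In particular, if $\Sigma$ is entrywise nonnegative, then $[T]_t$ is PRDS on $\{i:\mu_i=0\}$.
\item[(b)] If $t>t^*_\nu$, there are $m$, an entrywise nonnegative $\Sigma$, and $\mu$ with $\mu_1=0$ for which $[T]_t$ is not PRDS on $\{1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\tau=t/\sqrt\nu$.

(a) The clipped statistic of a vector $v$ is $\sqrt\nu$ times the largest $\lambda\in[-\tau,\tau]$ with $v_0\ge\lambda|v_\perp|$, and it is $-t$ if there is no such $\lambda$. If $v_0\ge\lambda|v_\perp|$, $|\lambda|\le\tau$, and $h\in\cC_\tau$, the triangle inequality gives
\[
v_0+h_0\ge\lambda|v_\perp|+\tau|h_\perp|\ge\lambda|v_\perp+h_\perp|.
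\]
Thus adding an element of $\cC_\tau$ never decreases a clipped statistic.

By scale invariance, assume that $\Sigma$ has unit diagonal. Set $x=X_i-\mu_ie_0\sim N(0,I_n)$. Gaussian regression gives
\begin{equation}\label{eq:regression}
X_j=\Sigma_{ij}x+\varepsilon_j,\qquad j=1,\ldots,m,
\end{equation}
where $(\varepsilon_j)_j$ includes the means and is independent of $x$. Since $\Sigma_{ij}\ge0$, the function $\Psi(x)=\E\{\psi([T]_t)\mid x\}$ satisfies $\Psi(x+h)\ge\Psi(x)$ for $h\in\cC_\tau$. It remains to show that, for $-\tau\le\lambda\le\lambda'\le\tau$,
\begin{equation}\label{eq:chain}
\mathcal L(x\mid\rho\le-\tau)\preceq_\tau\mathcal L(x\mid\rho=\lambda)
\preceq_\tau\mathcal L(x\mid\rho=\lambda')\preceq_\tau\mathcal L(x\mid\rho\ge\tau).
\end{equation}
Holding $r$ and $\omega$ fixed in \eqref{eq:polar},
\[
\frac{\partial x}{\partial\rho}=\frac{r\,(1,-\rho\omega)}{(1+\rho^2)^{3/2}}.
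\]
This vector belongs to $\cC_\tau$ for $|\rho|\le\tau$, because $\tau<1$ by Lemma~\ref{lem:critical}. Integration proves the middle relation in \eqref{eq:chain}. That relation and Lemma~\ref{lem:cone}(a) give the last one. The first follows from the last by the symmetry $x\mapsto-x$, which reverses the order.

(b) Take $c$ from Lemma~\ref{lem:cone}(b). By continuity, there is $\tau'\in(0,\tau)$ with
\begin{equation}\label{eq:reverse}
\Pr\{u(x)>c\mid\tau'<\rho<\tau\}>\Pr\{u(x)>c\mid\rho\ge\tau\}.
\end{equation}
Let $X_1=x$. Add $2L$ hypotheses with sample vectors $U_l$ and $U_l+x-ce_0$, where $U_1,\ldots,U_L$ are independent $N((c+1)e_0,I_n)$ vectors, independent of $x$. All covariances are nonnegative. Given $x$, the pairs are independent, and at least one member of a pair lies in $\cC_\tau$ with probability $\Pr(U_1\in\cC_\tau)+g(x)$, where
\[
g(x)=\Pr(U_1\notin\cC_\tau,\ U_1+x-ce_0\in\cC_\tau\mid x).
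\]
If $u(x)\le c$, then $ce_0-x\in\cC_\tau$ and $g(x)=0$. If $u(x)>c$, the event defining $g(x)$ contains a neighborhood of $ce_0-x+\epsilon e_0$ for small $\epsilon>0$, so $g(x)>0$.

Let $A_L$ be the event that the fraction of pairs with a member in $\cC_\tau$ exceeds $\Pr(U_1\in\cC_\tau)+L^{-1/4}$. It is an increasing event in $[T]_t$. Chebyshev's inequality gives $\Pr(A_L\mid x)\to\one\{u(x)>c\}$. By \eqref{eq:reverse} and bounded convergence, $\Pr(A_L\mid\sqrt\nu\tau'<T_1<t)>\Pr(A_L\mid T_1\ge t)$ for large $L$. This contradicts PRDS.
\end{proof}

\begin{remark}[Covariance shift in the denominators]
Part (a) also holds if each $Y^{(\ell)}$ has its own covariance $\Sigma^{(\ell)}$, with the same diagonal as $\Sigma$ and $|\Sigma^{(\ell)}_{ij}|\le\Sigma_{ij}$ for all $j$. The coefficient in \eqref{eq:regression} then becomes $\operatorname{diag}(\Sigma_{ij},\Sigma^{(1)}_{ij},\ldots,\Sigma^{(\nu)}_{ij})$, which maps $\cC_\tau$ into itself.
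\end{remark}

\subsection{FDR control and certification}

The passage from Theorem~\ref{thm:prds} to FDR control uses the telescoping argument of \citet{by} and \citet{br}. We include it to account for clipping and composite nulls.

\begin{theorem}[Exact FDR control for $t$-tests]\label{thm:fdr}
Suppose $\Sigma_{ij}\ge0$ for all $i\in I_0$ and all $j$. For every $m$, $\nu$, $\mu$, $W$, and $\alpha\in(0,1)$,
\begin{equation}\label{eq:fdr}
\FDR\{\wBH(W,\alpha;\bar P)\}\le\frac{\alpha}{m}\sum_{i\in I_0}W_i.
\end{equation}
The same bound holds for the unmodified $p$-values if no cutoff lies in $(0,p^*_\nu)\cup(1-p^*_\nu,1)$.
\end{theorem}

\begin{proof}
Take $t=t^*_\nu$. Each $\bar P_j$ is a decreasing function of $[T_j]_t$, so $K$ is nondecreasing in $[T]_t$. Fix $i\in I_0$, put $a=\alpha W_i/m$, and let $\bar P_i^\circ$ be the clipped $p$-value of $T_i^\circ$. It is superuniform and at most $\bar P_i$. If $ma<p^*_\nu$, hypothesis $i$ is never rejected. Otherwise let $k_0=\lceil p^*_\nu/a\rceil$ and $Q_k=\Pr(\,\cdot\mid\bar P_i^\circ\le ka)$ for $k\ge k_0$. Then
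\[
\E\frac{\one\{\bar P_i\le aK\}}{K\vee1}
\le\sum_{k=k_0}^m\frac{\Pr(\bar P_i^\circ\le ka,\ K=k)}{k}
\le a\sum_{k=k_0}^m\{Q_k(K\ge k)-Q_k(K\ge k+1)\}.
\]
The conditioning events are upper tails of $[T_i^\circ]_t$ that grow with $k$. Theorem~\ref{thm:prds}(a) therefore gives $Q_k(K\ge k+1)\ge Q_{k+1}(K\ge k+1)$, and the last sum is at most one by telescoping. Summing over $I_0$ proves \eqref{eq:fdr}. The final assertion follows from the observation after \eqref{eq:clipped}.
\end{proof}

\begin{corollary}[Unmodified classical procedures]\label{cor:bh}
Assume the sign condition of Theorem~\ref{thm:fdr}. Let $q\le1/2$, and let $R^{\rm BH}$ be the rejection set of ordinary BH at level $q$ applied to $P$. For every $m$,
\begin{equation}\label{eq:truncated}
\E\bigl[\FDP(R^{\rm BH})\,\one\{q|R^{\rm BH}|/m\ge p^*_\nu\}\bigr]\le q|I_0|/m.
\end{equation}
If $q/m\ge p^*_\nu$, and in particular if $\nu\ge2\log_2(m/q)$, then
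\[
\FDR(R^{\rm BH})\le q|I_0|/m.
\]
In that case the Simes test has level $q$, and the Hochberg and Hommel procedures control the familywise error rate at $q$.
\end{corollary}

\begin{proof}
BH applied to $\bar P$ returns $R^{\rm BH}$ when $q|R^{\rm BH}|/m\ge p^*_\nu$ and the empty set otherwise. Theorem~\ref{thm:fdr} and Lemma~\ref{lem:critical} give the two FDR bounds. The condition $q/m\ge p^*_\nu$ passes to subfamilies. Applied to a subfamily of true nulls, the FDR bound is the Simes inequality. Hommel's procedure is the closure of the Simes tests, and it contains every rejection of Hochberg's procedure.
\end{proof}

\begin{theorem}[Certified FDR control with unknown variances]\label{thm:certified}
Under either design of Section~\ref{sec:method}, $\FDR(R)\le q$. When $J$ contains all pairs, this holds for every $\mu$ and $\Sigma$. If every checked correlation is at least $\gamma\in(0,1]$ and
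\begin{equation}\label{eq:size}
N_C\ge32\gamma^{-2}\log(3d/\beta),
\end{equation}
then $\Pr(R=R^w)\ge1-\beta$.
\end{theorem}

\begin{proof}
For a pair with correlation $\varrho\in(-1,1)$, regression of one column on the other gives the classical representation
\begin{equation}\label{eq:pearson}
\frac{\hat\varrho}{\sqrt{1-\hat\varrho^2}}\overset d=
\frac{\varrho(1-\varrho^2)^{-1/2}\chi_{N_C}+N}{\chi_{N_C-1}},
\end{equation}
where $N\sim N(0,1)$ and the three variables are independent. The right side increases with $\varrho$. At $\varrho=0$, the cosine is a coordinate of a uniform unit vector in $\mathbb R^{N_C}$, so \eqref{eq:sphere} gives $\Pr(\hat\varrho\ge y)\le e^{-N_Cy^2/2}$ for $y>0$. If $\varrho=\pm1$, then $\hat\varrho=\varrho$.

Suppose some correlation is negative. Its pair belongs to $J$, so $\Pr(C=1)\le\beta$. The weighted harmonic correction gives $\FDR(R^0)\le q-\beta$ under arbitrary dependence \citep{br}. Hence $\FDR(R)\le q$.

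Suppose instead that all correlations are nonnegative. Theorem~\ref{thm:fdr} gives $\FDR(R^w)\le q_1$ and $\FDR(R^0)\le(q-\beta)/c_m$. With a separate cohort, $\FDR(R)$ is a convex combination of these two rates. Under reuse, it is at most their sum. In both cases it is at most $q$.

For completeness of the certificate, put $\epsilon=\{2\log(3d/\beta)/N_C\}^{1/2}\le\gamma/4$. By Chernoff's bound, each of the inequalities
\[
N\ge-\epsilon\sqrt{N_C},\qquad\chi_{N_C}\ge(1-\epsilon)\sqrt{N_C},\qquad\chi_{N_C-1}\le(1+\epsilon)\sqrt{N_C}
\]
fails with probability at most $\beta/(3d)$. When all three hold, \eqref{eq:pearson} is at least $\{\gamma(1-\epsilon)-\epsilon\}/(1+\epsilon)\ge1.6\epsilon$. This implies $\hat\varrho\ge\epsilon$, which exceeds the certificate threshold. A union bound over $J$ finishes the proof.
\end{proof}

The order in \eqref{eq:size} matches the minimax lower bounds of \citet{oh} in their stated parameter ranges, although those bounds allow known variances. If all pairs are checked under reuse, \eqref{eq:size} also forces $p^*_\nu<(\beta/m)^{11}$. At this sample size, clipping can matter only for extreme weights or cutoffs.

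\subsection{Lower bounds for FDR control}

A failure of PRDS need not cause a failure of BH. We now construct violations of the FDR bounds themselves. The contribution of a null $i$ to the FDR is $\E[\one\{i\text{ is rejected}\}/(K\vee1)]$. We use the standard leave-one-out fact. Suppose a block of identical hypotheses has cutoffs $ka$, and let $K'$ be the rejection count after their $p$-values are set to zero. Then the block is rejected exactly when its $p$-value is at most $aK'$, and in that case $K=K'$.

\begin{lemma}[One null and two blocks]\label{lem:blocks}
Consider a step-up rule on a null vector $x\sim N(0,I_n)$, a block of $b$ copies of a vector $U$ independent of $x$, and a block of $b$ copies of a vector $U'$. Cutoffs are proportional to $k$ and agree within each block. The null has $p$-value $P_1$ and cutoffs $ka<1$. Put $(k_1,k_2,k_3)=(1,b+1,2b+1)$ and $Q_j=\Pr(\,\cdot\mid P_1\le k_ja)$. Say that a block passes at $k$ if its $p$-value is at most its $k$th cutoff, and define
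\[
E_+=\{U\text{ fails at }k_3,\ U'\text{ passes at }k_2\},\qquad
E_-=\{U\text{ passes at }k_3,\ U'\text{ fails at }k_3\}.
\]
Then the null contributes at least $a(1+\Delta)$, where $\Delta=Q_2(E_+)-Q_1(E_+)-Q_3(E_-)$.
\end{lemma}

\begin{proof}
The leave-one-out count $K'$ for the null takes values in $\{k_1,k_2,k_3\}$. The contribution equals $a\sum_jQ_j(K'=k_j)$. Let $A=\{U\text{ passes at }k_3\}$, which has the same probability under every $Q_j$. The claim follows from
\[
\{K'=k_3\}=A\setminus E_-,\qquad\{K'=k_2\}\supseteq E_+,\qquad\{K'=k_1\}\supseteq A^c\setminus E_+.\qedhere
\]
\end{proof}

\begin{proposition}[The smallest cutoff is sharp within a factor of six]\label{prop:weighted}
Let $\nu\ge1$ and $0<a\le p^*_\nu/6$. Take $m=3$, $W=(6,6,9)/7$, and $\alpha=7a/2$, so that the smallest cutoff is $a$. There are an entrywise nonnegative $\Sigma$ and a mean vector with $I_0=\{1\}$ for which the unmodified $p$-values violate \eqref{eq:fdr}.
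\end{proposition}

\begin{proof}
Let $\tau_1>\tau_2>\tau>\tau'$ be the cone parameters for the cutoffs $a,2a,3a,9a/2$. Lemma~\ref{lem:critical} gives $3a<\bar F_\nu(\sqrt\nu)\le1/4$, so $\tau>1$ and $\tau'>0$. Take
\[
X_1=x,\qquad X_2=U\sim N(e_0,I_n),\qquad X_3=U'=U+\delta(x-ce_0),
\]
where $U$ is independent of $x$, $c>0$, and $0<\delta<1/c$. Apply Lemma~\ref{lem:blocks} with $b=1$, and let $\delta\downarrow0$ with $c$ fixed.

On $E_-=\{U\in\cC_\tau,\ U'\notin\cC_{\tau'}\}$, we have $U_0\ge\tau|U_\perp|$ and $U_0-\tau'|U_\perp|<(1+\tau')\delta|x-ce_0|$. These inequalities confine $U$ to a ball of radius $O(\delta|x-ce_0|)$. Hence $Q_3(E_-)=O(\delta^n)=o(\delta)$.

The event $E_+=\{U\notin\cC_\tau,\ U'\in\cC_\tau\}$ says that
\[
\tau|U_\perp+\delta x_\perp|-\delta(x_0-c)\le U_0<\tau|U_\perp|.
\]
This interval has length at most $\delta(|x_0-c|+\tau|x_\perp|)$. Write $\phi$ for the standard normal density. Dominated convergence gives
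\[
Q_j(E_+)/\delta\longrightarrow\E\phi(\tau|U_\perp|-1)\cdot\E_{Q_j}(\zeta-c)_+,
\]
where
\begin{equation}\label{eq:zeta}
\zeta=x_0-\tau\frac{U_\perp\cdot x_\perp}{|U_\perp|}=r\,\frac{\rho+\tau w}{\sqrt{1+\rho^2}}.
\end{equation}
Here $w$ is distributed as $\omega_1$ and is independent of $(r,\rho,|U_\perp|)$.

The function $(\rho+\tau)/\sqrt{1+\rho^2}$ decreases strictly for $\rho>1/\tau$. For $j=1,2$, the essential supremum of $\zeta/r$ under $Q_j$ is therefore $s_j=(\tau_j+\tau)/\sqrt{1+\tau_j^2}$, and $s_2>s_1$. Fix $s\in(s_1,s_2)$. Then
\[
\frac{\E_{Q_2}(\zeta-c)_+}{\E_{Q_1}(\zeta-c)_+}
\ge Q_2(\zeta/r\ge s)\,\frac{\E(sr-c)_+}{\E(s_1r-c)_+}.
\]
The right side tends to infinity with $c$, because $\log\E(sr-c)_+\sim-c^2/(2s^2)$. Choose $c$ so that it exceeds one. For small $\delta$ we obtain $\Delta>0$, and the FDR exceeds $a=\alpha W_1/m$.
\end{proof}

Let $m^\star(\nu,q)$ be the smallest $m$ for which ordinary BH at level $q$ has FDR greater than $q$ for some $\mu$ and some entrywise nonnegative $\Sigma$.

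\begin{theorem}[Logarithmically many degrees of freedom are necessary and sufficient]\label{thm:dimension}
There is an absolute constant $M_0$ such that, for every $q\in(0,1/2]$ and all sufficiently large $\nu$,
\[
q\,2^{\nu/2}<m^\star(\nu,q)\le M_0^{\,\nu}.
\]
The lower bound holds for every $\nu\ge1$.
\end{theorem}

\begin{proof}
The lower bound is Corollary~\ref{cor:bh}. For the upper bound, we let many nulls share two signal blocks through a common factor. Common-factor models also underlie the Gaussian examples of \citet{dobriban} and \citet{lei}. Here the inflation comes from the denominators.

Fix a large absolute constant $\tau$ and let $\nu\to\infty$. Constants in terms of the form $O(\tau^{-k})$ are absolute. Other asymptotic terms may depend on $\tau$ and $q$.

\emph{Step 1: construction.} Set
\[
m=\lfloor(1+4\tau^2)^{\nu/2}\rfloor,\qquad
b=\Bigl\lfloor\Bigl(\frac{1+4\tau^2}{1+\tau^2}\Bigr)^{\nu/2}\Bigr\rfloor\le2^\nu,\qquad
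L=6^\nu,\qquad a=\frac qm.
\]
With $k_j$ as in Lemma~\ref{lem:blocks}, define $\tau_j$ by $\bar F_\nu(\sqrt\nu\tau_j)=k_ja$. By \eqref{eq:tail}, $\nu^{-1}\log\bar F_\nu(\sqrt\nu\lambda)\to-\frac12\log(1+\lambda^2)$ for each $\lambda>0$. Thus $\tau_1\to2\tau$ and $\tau_2,\tau_3\to\tau$. Beyond $\sqrt\nu$, the derivative $-d\log\bar F_\nu/d\log t=\eta_\nu(t)$ lies in $[\nu/2,\nu]$. Since $k_3/k_2\to2$, it follows that
\[
\delta:=\frac{\tau_2-\tau_3}{4\tau}\asymp\frac1\nu.
\]

Take independent vectors $G\sim N(0,2I_n)$, $U\sim N(\tau_3\sqrt\nu e_0,I_n)$, and $\xi^{(0)},\ldots,\xi^{(L)}\sim N(0,I_n)$. The family consists of
\begin{itemize}
\item $b$ copies of $U$ and $b$ copies of $U'=U+\delta(G+3\tau\sqrt\nu e_0)$, all nonnull;
\item the $L$ nulls $x^{(i)}=G/2+\xi^{(i)}/\sqrt2$, with $p$-values $P_1,\ldots,P_L$;
\item $m'=m-L-2b$ copies of the null $\xi^{(0)}$, with $p$-value $P_0$.
\end{itemize}
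Assumption~\ref{ass:model} holds, and all covariances are nonnegative. We first apply Lemma~\ref{lem:blocks} to $x=x^{(1)}$ and the two signal blocks, with cutoffs $ka$, and prove that
\begin{equation}\label{eq:gain}
\Delta\ge e^{-\nu}\quad\text{for large }\nu.
\end{equation}

\emph{Step 2: reduction to a scalar tail.} Write $G=x+\xi$, where $\xi\sim N(0,I_n)$ is independent of $(x,U)$. Put $S=|U_\perp|/\sqrt\nu$ and $D=U_0-\tau_3|U_\perp|$. Given $(x,\xi,U_\perp)$, the variable $D$ is normal with mean $\tau_3\sqrt\nu(1-S)$ and variance one. Under $Q_j$ only $\rho$ is conditioned, through $\rho\ge\tau_j$. For a large constant $M$, chi-square tail bounds therefore show that
\[
\mathcal T=\{|x|\le M\sqrt\nu,\ |\xi|\le M\sqrt\nu,\ S\ge1/M\}
\]
satisfies $Q_j(\mathcal T^c)\le e^{-4\nu}$ for every $j$.

For $j=2,3$, we have $U'\in\cC_{\tau_j}$ exactly when $D+\delta\Lambda_j\ge0$, where
\[
\Lambda_j=G_0+3\tau\sqrt\nu-\delta^{-1}\bigl(\tau_j|U_\perp+\delta G_\perp|-\tau_3|U_\perp|\bigr).
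\]
Replacing $|U_\perp+\delta G_\perp|$ by $|U_\perp|+\delta U_\perp\cdot G_\perp/|U_\perp|$ incurs an error between $0$ and $\delta^2|G_\perp|^2/(2|U_\perp|)$. Uniformly on $\mathcal T$, it follows that
\begin{equation}\label{eq:linear}
\Lambda_3=\Lambda+3\tau\sqrt\nu+o(\sqrt\nu),\qquad
\Lambda_2=\Lambda-h\sqrt\nu+o(\sqrt\nu),\qquad h=\tau(4S-3),
\end{equation}
where
\[
\Lambda=G_0-\tau\frac{U_\perp\cdot G_\perp}{|U_\perp|}=\zeta+\sigma N,\qquad\sigma^2=1+\tau^2.
\]
Here $\zeta$ is given by \eqref{eq:zeta}, $N$ is standard normal, and $r,\rho,w,N,S$ are independent under each $Q_j$.

The event $E_-$ requires $\Lambda_3<0$. Under $Q_3$ we have $\zeta\ge-o(\sqrt\nu)$ on $\mathcal T$, so $E_-\cap\mathcal T$ forces $\sigma N\le-\{3\tau-o(1)\}\sqrt\nu$. For $\tau>3$ this gives
\begin{equation}\label{eq:bad}
Q_3(E_-)\le2e^{-4\nu}.
\end{equation}

Next, $E_+=\{-\delta\Lambda_2\le D<0\}$. On $\mathcal T$ this interval has length $O(\nu^{-1/2})$. Its conditional probability is at most $e^{-4\nu}$ if $|S-1|>3/\tau$. Otherwise it is within a constant factor of $\delta(\Lambda_2)_+\varphi(S)$, where
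\[
\varphi(S)=\phi\{\tau_3\sqrt\nu(S-1)\}\,\one\{|S-1|\le3/\tau\}.
\]
Let $\pi_j(y)=Q_j(\Lambda\ge y\sqrt\nu)$. Using \eqref{eq:linear} and the independence of $\Lambda$ and $S$, we obtain
\begin{equation}\label{eq:sandwich}
\begin{aligned}
Q_1(E_+)&\le e^{o(\nu)}\,\E\{\varphi(S)\pi_1(h-\tau^{-2})\}+2e^{-4\nu},\\
Q_2(E_+)&\ge e^{-o(\nu)}\,\E\{\varphi(S)\pi_2(h+\tau^{-2})\}-e^{-4\nu}.
\end{aligned}
\end{equation}

\emph{Step 3: comparison of the tails.} On the support of $\varphi$ we have $|h-\tau|\le12$. The following estimates are uniform over that range. Put
\[
\theta=\frac{h-1}{\sigma^2}=\frac1\tau+O(\tau^{-2}),\qquad
I=\frac{\theta^2\sigma^2}2=\frac12+O(\tau^{-1}).
\]
Under $Q_1$, inequality \eqref{eq:sphere} and $\rho\ge\tau_1$ give
\[
\E_{Q_1}e^{\theta\sqrt\nu\zeta}\le\E\exp\Bigl\{\theta\sqrt\nu\,r+\frac{\theta^2\tau^2r^2}{2\tau_1^2}\Bigr\}.
\]
Since $\tau_1\to2\tau$, Laplace's method for the $\chi_n$ density shows that $\nu^{-1}$ times the logarithm of the right side tends to
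\[
\max_{v>0}\Bigl\{\theta v+\frac{\theta^2v^2}8-\frac{v^2-1}2+\log v\Bigr\}=\theta+\frac38\theta^2+O(\tau^{-3}).
\]
Chernoff's bound with parameter $\theta\sqrt\nu$, together with $\theta h=\theta+2I$, yields
\begin{equation}\label{eq:upper}
\nu^{-1}\log\pi_1(h-\tau^{-2})\le-I+\tfrac38\theta^2+O(\tau^{-3})+o(1).
\end{equation}

Under $Q_2$, restrict to $r\ge\sqrt\nu$, $|\rho-\tau|\le1$, and $w\ge\theta$. The first two events have probabilities bounded away from zero. The density of $w$ is proportional to $(1-w^2)^{(\nu-3)/2}$, so the third has probability $(1-\theta^2)^{\nu/2}e^{o(\nu)}$. On their intersection, $\zeta/\sqrt\nu\ge1+\theta-O(\tau^{-2})$. It then suffices that $\sigma N/\sqrt\nu\ge\theta\sigma^2-\theta+O(\tau^{-2})$, an event of probability $\exp[-\nu\{I-\theta^2+O(\tau^{-3})+o(1)\}]$. Hence
\begin{equation}\label{eq:lower}
\nu^{-1}\log\pi_2(h+\tau^{-2})\ge-I+\tfrac12\theta^2-O(\tau^{-3})-o(1).
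\end{equation}

For large fixed $\tau$, the bound in \eqref{eq:lower} exceeds that in \eqref{eq:upper} by at least $1/(16\tau^2)$. Thus \eqref{eq:sandwich} gives $Q_1(E_+)\le Q_2(E_+)/2+3e^{-4\nu}$. Restricting its second line to $|S-1|\le\nu^{-1/2}$ gives $Q_2(E_+)\ge e^{-0.9\nu}$. These two bounds and \eqref{eq:bad} prove \eqref{eq:gain}.

\emph{Step 4: the full family.} The $m'$ copies of $\xi^{(0)}$ are independent of everything else. By the leave-one-out fact, they contribute exactly $am'$. Put $\ell=L+2b$ and consider the contribution of $x^{(1)}$.

On $\{P_0\le am'\}$ we have $m'\le K\le m$. This event contributes at least $(am')^2/m\ge a(q-2\ell/m)$.

On $\{P_0>q\}$ we have $K\le\ell$. If also $P_i>a\ell$ for $2\le i\le L$, the outcome agrees with the reduced problem of Lemma~\ref{lem:blocks}. To bound the exceptions, we use Gaussian hypercontractivity \citep{nelson}: standard Gaussian vectors $x,x'$ with cross-covariance $\frac12I_n$ satisfy $\E f(x)g(x')\le\|f\|_{3/2}\|g\|_{3/2}$. Thus $\Pr(P_1\le a\ell,\ P_i\le a\ell)\le(a\ell)^{4/3}$ for $i\ge2$. The event $\{P_0>q\}$ therefore contributes at least $(1-q)a(1+\Delta)-L(a\ell)^{4/3}$.

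The same bounds hold for each of the $L$ nulls $x^{(i)}$. Summing and using $q=am$ gives
\[
\frac{\FDR-q}{a}\ge-2b+L\Bigl\{(1-q)e^{-\nu}-\frac{2\ell}m-\ell^{7/3}a^{1/3}\Bigr\}.
\]
If $2\tau\ge27\cdot6^7$, the last two terms in braces are $O(3^{-\nu})$. Since $b\le2^\nu$ and $6/e>2$, the right side is positive for large $\nu$. Take $M_0=\sqrt{1+4\tau^2}$.
\end{proof}

\begin{remark}
The FDR is continuous in $\Sigma$, because a $p$-value equals a cutoff with probability zero. The violations in Proposition~\ref{prop:weighted} and Theorem~\ref{thm:dimension} therefore persist under $\Sigma+\epsilon(I_m+\one_m\one_m^\top)$ for small $\epsilon>0$. These matrices are positive definite, with strictly positive entries.
\end{remark}

\section{Numerical values}

By Lemma~\ref{lem:critical} and Corollary~\ref{cor:bh}, unmodified BH is valid for $m\le q\sqrt{\pi\nu/e}\,2^{\nu/2}$. Table~\ref{tab:values} evaluates this closed-form bound. For example, a one-sample imaging study with 41 subjects is covered for up to 350,000 voxels. At the one-sided level $0.025$, the same formula justifies Hochberg's procedure for ten nonnegatively correlated endpoints in a two-arm trial with eight subjects per arm.

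\begin{table}[ht]
\centering
\caption{Numbers of one-sided $t$-tests, rounded down, for which BH at $q=0.05$ is proved valid under every nonnegative correlation matrix.}\label{tab:values}
\begin{tabular}{lcccccc}
\toprule
Degrees of freedom $\nu$&10&20&30&40&50&60\\
\midrule
Number of tests $m$&5&246&9,600&350,000&$1.2\times10^7$&$4.4\times10^8$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Nonnegative correlation remains a sufficient condition for BH after separate studentization, provided the number of tests is at most $q/p^*_\nu$. In that range no correction is needed. Outside it, \eqref{eq:truncated} shows that any excess FDR is due to outcomes whose realized cutoff is below $p^*_\nu$. An analyst can recognize those outcomes, and discarding them restores exact control in every dimension.

The three lower bounds have different strengths. The threshold for PRDS is exact. The threshold for the weighted inequality \eqref{eq:fdr} is determined within a factor of six. For exceeding the nominal level with equal weights, we determine the order of $\log m^\star(\nu,q)$ but not its leading constant. The constant $M_0$ in that construction is large and the proved excess is small, so the example marks a limit of the theorem rather than a practical danger.

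The argument uses Gaussian observations and one-sided hypotheses. When Corollary~\ref{cor:bh} applies at level $q/2$, running BH at that level in each direction and taking the union controls the FDR at $q$ for point nulls. No such conclusion is claimed for BH on two-sided $p$-values, which can fail even with known variances \citep{dobriban}. Whether the level reduction $(q-\beta)/c_m$ in the reuse design can be removed remains open.

\end{document}
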